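# Learning Ordered Gapped Tree Patterns over Finite Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the query learning of ordered gapped tree patterns under the into-matching semantics. Arimura, Sakamoto and Arikawa (2001) learn this class with $O(n^3)$ subset queries over an infinite alphabet, where $n$ is the size of a positive example. They ask whether bounded forests are learnable over a finite alphabet. We show that over every alphabet with at least two letters, a pattern of size $m$ with arbitrarily repeated variables is learnable in polynomial time from one positive example and $O(m^2\log(2n/m))$ membership queries. This bound is always $O(n^2)$. We then answer the question on forests negatively. Over every finite alphabet with at least two letters, learning forests of two patterns of total size $m$ takes time $2^{\Omega(\sqrt m)}$, even with membership, subset and equivalence queries and with arbitrary forests as hypotheses. The lower bound is unconditional.

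**Keywords:** exact learning, membership queries, tree patterns, repeated variables, finite alphabets, lower bounds

## 1 Introduction

Semi-structured documents are commonly modeled as ordered labeled trees, and queries on them as tree patterns. An *ordered gapped tree pattern* (OGT) has gaps, which skip paths, and tree variables, which test subtrees for equality when they are repeated. An *ordered gapped forest* (OGF) is a finite union of such patterns. A learner that can invent new labels can mark parts of a document and see how the target reacts. When the set of tags is fixed, every label it tries may already occur in the target.

Amoth, Cull and Tadepalli [1] introduced the into-matching semantics and learned unordered trees and forests under it. Arimura, Sakamoto and Arikawa [5] introduced OGT and OGF. Their main theorem learns OGT over an infinite alphabet with $O(1)$ equivalence queries and $O(n^3)$ subset queries, and they extend it to forests. Their version with membership queries also assumes an infinite alphabet. For finite alphabets they use entailment queries, which compare patterns syntactically, and they leave bounded forests open. The conference version [6] uses membership queries for patterns without repeated variables and subset queries for general OGT.

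Learning from one positive example and membership queries has also been studied for other classes. Matsumoto and Shinohara [7] learn string patterns with a number of queries whose exponent grows with the number of occurrences of a variable. Matsumoto *et al.* [9] obtain a linear bound for repetition-free string patterns, and Matsumoto and Shoudai [8] treat term trees with height-bounded variables. Recently, Mousawi, San Pietro and Zilles [11] showed that unions of variable-free subsequence patterns are learnable over finite alphabets with membership and equivalence queries.

In this paper we prove two results.

1. Over any alphabet with at least two letters, the whole class OGT is learnable in polynomial time from one positive example and $O(m^2\log(2n/m))$ membership queries (Theorem 10). Compared with [5], this removes the infinite alphabet, lowers the number of queries from cubic to at most quadratic, and makes it logarithmic in the size of the example.
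2. Over any finite alphabet with at least two letters, forests of two patterns are not learnable in polynomial time in the model of [5], even without repeated variables (Theorem 17).

Thus, over such a finite alphabet, forests of at most $d\ge1$ patterns are efficiently learnable exactly when $d=1$.

Several tools come from earlier work. Pruning an example and placing alternative leaves side by side are used in [1, 5], and shrinking followed by relabeling is used in [7]. Deleting groups of decreasing size is the idea of delta debugging [12]. What is new in our algorithm is a padding that hides all equality constraints, and a test that separates variables without new labels. The lower bound is an adversary argument in the style of Angluin [2, 3]. It makes malformed examples positive, as Angluin and Kharitonov [4] do, and it merges many patterns into one by a construction of Miklau and Suciu [10].

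Section 2 gives the definitions. Section 3 presents the algorithm, Section 4 proves the lower bound, and Section 5 concludes.

## 2 Preliminaries

Let $\Sigma$ be a finite or infinite alphabet with at least two letters, and let $\mathbf X$ be a disjoint infinite set of variables. Logarithms are to base 2. The $i$-th symbol of a word $u$ is $u[i]$.

### 2.1 Ordered tree patterns

Trees are finite, nonempty, rooted, ordered and unranked. We write $V_t$ for the set of nodes of $t$, $|t|$ for their number, and $t/v$ for the subtree rooted at $v$.

A *pattern* (an OGT) is a tree whose internal nodes are labeled from $\Sigma\cup\{*\}$ and whose leaves are labeled from $\Sigma\cup\mathbf X$. According to its label, a node is a *constant*, *gap* or *variable* node. The gap variables of [5] are never repeated, so we write each of them as $*$. Our results hold whether or not gap nodes are required to have only one child.

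A pattern is *linear* if no variable occurs twice, and it is a *constant tree* if all its labels are in $\Sigma$. A *forest* is a finite set of patterns. Its size is the sum of their sizes, and the empty forest has size 1.

If $|t|\ge2$, the *skeleton* $t^\circ$ is the tree formed by the internal nodes of $t$. Its leaves may be gap nodes. For a set $A\subseteq V_t$ containing the root, $t|A$ is the tree on $A$ in which the parent of a node is its nearest proper ancestor in $A$. Labels and left-to-right order are inherited from $t$.

### 2.2 Matching semantics

We use the into-matching semantics of [5].

**Definition 1** Let $t$ be a pattern or a skeleton, and let $w$ be a constant tree. A map $\phi:V_t\to V_w$ is a *matching* if the following hold.

1. The root is mapped to the root.
2. If $u$ has the children $u_1,\dots,u_k$, then $\phi(u)$ has distinct children $v_1,\dots,v_k$, in this order but not necessarily consecutive, such that $\phi(u_i)=v_i$ if $u_i$ is not a gap node, and $\phi(u_i)$ lies in $w/v_i$ if it is.
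3. Every constant node has the same label as its image.
4. If $u$ and $u'$ carry the same variable, then $w/\phi(u)$ and $w/\phi(u')$ are identical.

We then say that $t$ *matches* $w$. The language $L(t)$ is the set of constant trees matched by $t$. The language of a forest is the union of the languages of its members.

**Lemma 1** *A matching from $t$ to $w$ is injective, preserves and reflects the ancestor relation and the left-to-right order, and preserves lowest common ancestors. If $|t|\ge2$, it restricts to a matching from $t^\circ$ to $w^\circ$. If $|t|=|w|$, it is the unique isomorphism of the underlying ordered trees.*

**Proof:** By condition 2, proper descendants of $u$ are mapped to proper descendants of $\phi(u)$. Two incomparable nodes with lowest common ancestor $u$ are mapped into the subtrees of distinct children of $\phi(u)$, in the same order. All claims follow from these two facts. ■

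**Lemma 2** *Let $t$ be a pattern or a skeleton.*

1. *Let $\phi$ be a matching from $t$ to $w$, and let $\phi(V_t)\subseteq A\subseteq V_w$. If $A$ contains no proper descendant of the image of a variable node, then $\phi$ is a matching from $t$ to $w|A$.*
2. *If $t$ is linear, $A$ is closed under ancestors, and $t$ matches $w|A$, then $t$ matches $w$.*

**Proof:** (1) A child of $\phi(u)$ that lies in $A$ remains a child in $w|A$, and a proper descendant that lies in $A$ remains one. The images of two children of $u$ still have lowest common ancestor $\phi(u)$ and keep their order. This gives condition 2, and conditions 1 and 3 are clear. The images of variable nodes become leaves. Identical subtrees have equal root labels, so condition 4 holds.

(2) Every edge of $w|A$ is an edge of $w$, and condition 4 is vacuous. ■

Linearity is needed in part 2. The pattern $a(x,x)$ matches $a(b(b),b(b))$, which in turn matches $a(b(b),b(b,b))$, but $a(x,x)$ does not match the last tree. Hence the transitivity stated in [5, Lemma 2] fails for repeated variables. Our proofs do not depend on any result of [5].

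### 2.3 Learning model

We use the exact learning model of Angluin [2]. Let $L_*$ be the target language.

- A *membership query* $MQ(w)$ asks whether the constant tree $w$ is in $L_*$.
- A *subset query* $SQ(H)$ asks whether $L(H)\subseteq L_*$, and is answered yes or no.
- An *equivalence query* $EQ(H)$ asks whether $L(H)=L_*$. A negative answer comes with a tree in the symmetric difference.

Here $H$ is a pattern or a forest, and so is the final hypothesis, whose language must be $L_*$. Learning is in *polynomial time* if, at every stage, the time spent is polynomial in the size of the target and of the largest example received so far. An equivalence query with the empty forest supplies a positive example whenever one exists.

## 3 Learning Ordered Gapped Tree Patterns with Two Letters

Fix distinct letters $a,b\in\Sigma$. Let $t_*$ be the target, let $w\in L(t_*)$ be the given example, and put $m=|t_*|$ and $n=|w|$. By Lemma 1, $m\le n$. The learner does not know $m$.

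### 3.1 Outline of the algorithm

The algorithm is shown in Fig. 1. It first finds the skeleton of the target. What remains is a subsequence pattern with repeated one-letter variables. The algorithm finds the constants of that pattern, and then determines which of the other positions carry the same variable.

```
Algorithm LEARN-OGT
Given: a positive example w and the oracle MQ.
  if the root of w alone is a positive example then
     relabel it and ask MQ;
     return a variable if the answer is yes, and the root of w otherwise;
  find the skeleton of the target;                     (Section 3.3)
  find an instance u of the leaf word;                 (Section 3.4)
  find its constants from Fill(u,a) and Fill(u,b);     (Section 3.4)
  find its variables by Split;                         (Section 3.5)
  return the skeleton with the leaf word attached;
```
*Figure 1: Learning OGT from one positive example and MQ*

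The first test succeeds exactly when $m=1$, and the output is then correct. From now on, let $m\ge2$.

### 3.2 The reducing algorithm

Suppose that a test accepts certain subsets of a finite set $E$, including $E$ itself. A *kernel* of an accepted set $A$ is a set $K\subseteq A$ such that every set between $K$ and $A$ is accepted.

```
Procedure Reduce(E)
  A := E, regarded as a single group;
  loop
     while A \ G is accepted for some nonempty group G do
        A := A \ G and discard G;
     if no group has two or more elements then return A;
     cut every group with two or more elements into two halves;
```
*Figure 2: The reducing algorithm*

**Lemma 3** *Let $N=|E|$, and suppose that every accepted set has a kernel of size at most $m$. Then Reduce returns an accepted set that equals each of its kernels, after $O(m^2\log(2+N/m))$ tests. If supersets of accepted sets are accepted, $O(m\log(2+N))$ tests suffice.*

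**Proof:** Assume $N\ge1$. When the while loop ends, every group meets every kernel of $A$, since otherwise it could be removed. So at most $m$ groups survive a round. After the last round the groups are singletons, and $A$ equals each of its kernels.

Round $i=0,1,\dots$ starts with $g_i\le\min(2^i,2m)$ groups of size at most $\lceil N/2^i\rceil$, and it makes at most $g_i^2$ tests. The last round has $i\le\lceil\log N\rceil$. The rounds with $2^i\le2m$ cost $O(m^2)$ in total. There are $O(\log(2+N/m))$ other rounds, each of cost at most $4m^2$.

If acceptance is closed under supersets, a group that cannot be removed remains so as $A$ shrinks. Then $g_i$ tests suffice in round $i$. ■

### 3.3 The padding algorithm

A repeated variable may be matched to several copies of a large subtree, and then no copy can be shrunk alone. We avoid this by supplying enough leaves for every variable to take the value $a$.

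A node with $k$ children has $k+1$ *slots*: before, between and after its children. A tree $S$ with $s$ nodes has $2s-1$ slots, which we number in depth-first order. Let $\#$ be a separator symbol. For a word $u=u_1\#\cdots\#u_{2s-1}$, let $S\langle u\rangle$ be the tree obtained by placing in slot $i$ a row of new leaves that spells the possibly empty word $u_i$. The separator is only notation and never labels a node.

Let $e_1,\dots,e_n$ be the labels of $w$ in preorder, and define
$$z=e_1a\,e_2a\cdots e_na,\qquad pad(S)=S\langle z\#z\#\cdots\#z\rangle .$$

**Lemma 4** *For every constant tree $S$, we have $pad(S)\in L(t_*)$ if and only if $t_*^\circ$ matches $S$.*

**Proof:** Since $pad(S)^\circ=S$, the forward direction follows from Lemma 1.

Conversely, let $\phi$ be a matching from $t_*^\circ$ to $S$. We extend it to the leaves of $t_*$. Let $u$ be an internal node of $t_*$ with internal children $u_1,\dots,u_k$, and let $v_1,\dots,v_k$ be as in condition 2. The nodes $u_i$ cut the leaf children of $u$ into $k+1$ possibly empty rows. Assign the first row to the first slot of $\phi(u)$, and the row after $u_i$ to the slot just after $v_i$.

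A fixed matching from $t_*$ to $w$ sends the leaves of a row to nodes with preorder numbers $j_1<j_2<\cdots$. In the copy of $z$ assigned to that row, map the $h$-th leaf to the letter $e_{j_h}$ if it is a constant node, and to the $a$ following $e_{j_h}$ if it is a variable node. Conditions 1–3 hold by construction. Every variable node is mapped to a leaf labeled $a$, so condition 4 holds too. ■

**Lemma 5** *With $O(m^2\log(2n/m))$ membership queries, one can find $t_*^\circ$ and a constant tree $S$ of the same size that it matches.*

**Proof:** Let $E$ be the set of non-root nodes of $w^\circ$. For $A\subseteq E$, let $S_A$ be the restriction of $w^\circ$ to $A$ and the root. Accept $A$ if $pad(S_A)\in L(t_*)$. By Lemma 4, this means that $t_*^\circ$ matches $S_A$. In particular, $E$ is accepted by Lemma 1.

A skeleton has no variables. By Lemma 2(1), the image of any matching from $t_*^\circ$ to $S_A$, without the root, is therefore a kernel of $A$. By Lemma 3, Reduce finds within the stated bound a tree $S=S_A$ that is matched by $t_*^\circ$ and has the same size.

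For each node $v$ of $S$, let $S'$ be $S$ with the label of $v$ changed to a different letter from $\{a,b\}$, and ask $MQ(pad(S'))$. The only possible matching from $t_*^\circ$ to $S'$ is the isomorphism. Hence the answer is yes exactly when $v$ corresponds to a gap node. All other nodes of $t_*^\circ$ have the labels shown in $S$. ■

### 3.4 The filling algorithm

Fix the tree $S$ of Lemma 5, and let $s=|S|$. There is a unique word $\pi$ over $\Sigma\cup\mathbf X\cup\{\#\}$ with $t_*=t_*^\circ\langle\pi\rangle$. We call it the *leaf word*. Its length $\ell$ is less than $2m$. An *instance* is a word $\pi\theta$ obtained by a substitution $\theta:\mathbf X\to\Sigma$ of single letters for the variables.

A word $u$ over $\Sigma\cup\{\#\}$ with exactly $2s-2$ separators is *positive* if $S\langle u\rangle\in L(t_*)$. This is tested by one membership query.

**Lemma 6** *Such a word $u$ is positive if and only if some instance is a subsequence of $u$.*

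**Proof:** Every internal node of $S\langle u\rangle$ belongs to $S$. So a matching from $t_*$ maps the $s$ internal nodes of $t_*$ onto $S$, and by Lemma 1 it does so isomorphically. Each leaf of $t_*$ must then go to a new leaf in the corresponding slot, and the order is preserved. By conditions 3 and 4, the labels of these leaves, together with the separators, spell an instance.

Conversely, an instance has as many separators as $u$. An embedding as a subsequence therefore keeps each letter in its slot. Together with the matching from $t_*^\circ$ to $S$, it gives a matching from $t_*$ to $S\langle u\rangle$. ■

In particular, inserting letters preserves positivity. For a positive word $u$, let $Trim(u)$ be the result of scanning its letters other than $\#$ once, deleting each one whose deletion leaves the word positive. No further letter can then be deleted. So $Trim(u)$ is an instance and a subsequence of $u$, and it is found with at most $|u|$ queries.

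To obtain a first instance, apply Reduce to the at most $4mn$ letter positions of the positive word $z\#\cdots\#z$, keeping all separators. The letter positions of an embedded instance form a kernel of size at most $m$. By the last part of Lemma 3, we obtain an instance with $O(m\log n)$ queries.

For $c\in\{a,b\}$, let $\pi^c$ be the instance in which every variable has the value $c$. It is computed by the procedure in Fig. 3.

```
Procedure Fill(u, c)
  /* For a position j with u[j] not in {c, #}, the word R(u,j) is obtained
     from u by replacing u[j] with c and inserting c after every other
     symbol that is not in {c, #}. */
  while R(u,j) is positive for some such j do u := Trim(R(u,j));
  return u;
```
*Figure 3: The filling algorithm*

**Lemma 7** *Given an instance $u$, $Fill(u,c)$ returns $\pi^c$ after $O(m^2)$ membership queries.*

**Proof:** The word $R(u,j)$, and hence each of its subsequences, has fewer symbols outside $\{c,\#\}$ than $u$. So there are at most $m$ iterations, each with $O(m)$ queries.

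Suppose that $u=\pi\theta$ and that $\pi[j]$ is a variable $x$ with $\theta(x)\ne c$. In $R(u,j)$, a letter $c$ is available at every occurrence of $x$, and the old letter is available at every other position. Thus $R(u,j)$ contains the instance obtained by changing the value of $x$ to $c$, and it is positive. The loop can therefore stop only at $\pi^c$. ■

The variable positions of $\pi$ are those where $\pi^a$ and $\pi^b$ differ. At all other positions, $\pi$ agrees with $\pi^a$.

### 3.5 The splitting algorithm

A nonempty set $B$ of variable positions is a *block* if, with any occurrence of a variable, it contains all occurrences of that variable. Let $j=\min B$ and $i\in B\setminus\{j\}$. Define $Q(B,i)=q_1q_2\cdots q_\ell$ by
$$
q_h=\begin{cases}
b & \text{if } h=j,\\
a & \text{if } h=i,\\
ab & \text{if } h\in B\setminus\{i,j\},\\
\pi^a[h] & \text{if } h\notin B.
\end{cases}
$$

An embedded instance need not take its $h$-th symbol from $q_h$, because the letters $a$ and $b$ also serve the constants and the variables outside $B$. For this reason the order within the pairs matters. For example, let $\pi=xyxx$, $B=\{1,3,4\}$ and $i=4$. The opposite order would give the word $b\,a\,ba\,a$. It contains the instance $abaa$, although $B$ carries only one variable. The next lemma shows that this never happens for $Q(B,i)$.

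**Lemma 8** *Let $B$ be a block, $j=\min B$ and $i\in B\setminus\{j\}$.*

1. *If $\pi[i]\ne\pi[j]$, then $Q(B,i)$ is positive.*
2. *No instance that has the same letter at all positions of $B$ is a subsequence of $Q(B,i)$.*

**Proof:** (1) Give the value $b$ to the variable $\pi[j]$ and the value $a$ to all others. Since $B$ is a block, the $h$-th symbol of this instance occurs in $q_h$ for every $h$.

(2) Suppose that an instance $u$ has the letter $c$ throughout $B$, and let $\psi$ embed $u$ into $Q(B,i)$ as a subsequence.

First let $c\ne a$, and let $N_c$ be the number of occurrences of the constant $c$ in $\pi$. Then $u$ contains $c$ at least $N_c+|B|$ times, while $Q(B,i)$ contains it at most $N_c+|B|-1$ times. This is impossible.

Now let $c=a$. We show, for $h=\ell,\ell-1,\dots,j+1$, that $\psi(h)$ is at or before the first position of $q_h$. It is at or before the last position of $q_h$: this is trivial for $h=\ell$, and otherwise follows from $\psi(h)<\psi(h+1)$ and the induction hypothesis. If $|q_h|=1$, we are done. Otherwise $q_h=ab$ and $u[h]=a$, so $\psi(h)$ is not the last position of $q_h$. This proves the claim.

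It follows that $\psi(j)$ is at or before the position of $q_j$. That position is $j$, since $q_1,\dots,q_j$ are single symbols. As $\psi$ is increasing, also $\psi(j)\ge j$. So $\psi(j)=j$, which contradicts $u[j]=a$ and $q_j=b$. ■

```
Procedure Split(B)
  j := min B;
  if Q(B,i) is positive for some i in B \ {j} then
     u := Trim(Q(B,i));
     B' := the set of h in B with u[h] = u[j];
     Split(B'); Split(B \ B');
  else
     assign one new variable to all positions of B;
```
*Figure 4: The splitting algorithm*

**Lemma 9** *If $\pi$ has variables, then Split, applied to the set of all variable positions, determines them up to renaming with $O(m^2)$ membership queries.*

**Proof:** The initial set is a block. If all tests on a block $B$ fail, then $B$ carries a single variable by Lemma 8(1). If a test succeeds, then $u$ is an instance that is not constant on $B$, by Lemma 8(2). Hence $B'$ and $B\setminus B'$ are nonempty, and both are blocks. So there are fewer than $2m$ calls, each with $O(m)$ queries. ■

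### 3.6 Analysis

**Theorem 10** *Let $\Sigma$ be any alphabet with at least two letters. Given a positive example of size $n$ for an ordered gapped tree pattern $t_*$ of size $m$, LEARN-OGT outputs $t_*$, up to renaming of variables, in polynomial time with*
$$O\bigl(m^2\log(2n/m)\bigr)$$
*membership queries. This number is $O(mn)$, and the hidden constant does not depend on $\Sigma$.*

**Proof:** Lemma 5 gives $t_*^\circ$, and Lemmas 7 and 9 give $\pi$. The output is $t_*^\circ\langle\pi\rangle=t_*$. The number of queries is
$$O(m^2\log(2n/m))+O(m\log n)+O(m^2).$$
The first term dominates, because $\log n=\log m+\log(n/m)$. It is $O(mn)$ because $\log(2n/m)\le2n/m$. Every query has $O(n^2)$ nodes and is built explicitly in polynomial time. The learner never has to compute a matching. ■

**Corollary 11** *Over every alphabet with at least two letters, OGT is polynomial time learnable with one equivalence query and $O(m^2\log(2n/m))$ membership queries, where $n$ is the size of the counterexample.*

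## 4 A Lower Bound for Ordered Gapped Forests

In this section $\Sigma$ is finite and contains the letters $0$ and $1$. Fix an integer $k\ge|\Sigma|$. We construct forests $T_\sigma$ of two linear patterns, indexed by the matrices $\sigma\in\{0,1\}^{k\times k}$. A small tree will belong either to all of their languages or to very few, and no small forest will define their intersection.

### 4.1 Hidden patterns and masks

We identify a nonempty word with the chain that spells it from the root downward. A chain pattern $p$ *fits* a word $y$ if $0(p)$ matches $0(y)$. For $p$ over $\Sigma\cup\{*\}$, this means that some prefix of $y$ arises from $p$ by replacing each $*$ with a nonempty word. Let
$$p_0=*\,101*11,\qquad p_1=*\,1001*11 .$$
A word is *full* if both patterns fit it, and *half* if exactly one does. Consider the following words of length 16:
$$F_0=0\;\underline{101}\;000\;\underline{1001}\;000\;11,\qquad F_1=0\;\underline{1001}\;000\;\underline{101}\;000\;11 .$$
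The seven underlined letters of each word are *critical*. To *flip* a letter is to exchange $0$ and $1$.

**Lemma 12** *Let $e\in\{0,1\}$ and $\tau\ge0$. The word $F_e0^\tau$ is full, has no half prefix, and contains each of the factors $101$ and $1001$ exactly once. If one critical letter is flipped, the resulting word has no full prefix.*

**Proof:** Both patterns fit $F_e$. The factor $11$ occurs only at its end, so neither pattern fits a shorter prefix. Before or after a flip, an occurrence of $101$ or $1001$ cannot cross a displayed $000$, and so lies within an underlined field. This gives uniqueness. A flip in the field $101$ leaves no factor $101$, and a flip in the field $1001$ leaves no factor $1001$. ■

For each matrix $\sigma$, define
$$P_\sigma=0\bigl(\,0(p_{\sigma_{11}},\dots,p_{\sigma_{1k}}),\ \dots,\ 0(p_{\sigma_{k1}},\dots,p_{\sigma_{kk}})\,\bigr).$$
The *masks* $M_1,\dots,M_r$ are the following linear patterns.

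- (a) $0(x_1,\dots,x_{k+1})$ and $0(0(x_1,\dots,x_{k+1}))$.
- (b) $0(*(c))$ for $c\in\Sigma\setminus\{0,1\}$, and $0(*(c(x_1,x_2)))$ for $c\in\{0,1\}$.
- (c) $0(0(*^{16}1))$, where $*^{16}1$ is a chain of sixteen gaps followed by $1$.
- (d) $0(0(y,y'))$ for all binary words $y,y'$ of length at most 16 such that one is full and the other is half.

We have $2\le r=|\Sigma|+O(1)$, and the masks have total size $O(k)$. The finiteness of $\Sigma$ is used in (b).

**Lemma 13** *If no mask matches a tree $Y$, then $P_\sigma$ matches $Y$ either for all $\sigma$ or for at most a fraction $2^{-k}$ of them.*

**Proof:** Suppose that some $P_\sigma$ matches $Y$. By (a), the root of $Y$ has exactly $k$ children, all labeled $0$, and each of these has exactly $k$ children. By (b), the subtrees at depth 2 are chains $y_{ij}$ over $\{0,1\}$. Hence, for any matrix $\rho$, the pattern $P_\rho$ matches $Y$ if and only if $p_{\rho_{ij}}$ fits $y_{ij}$ for all $i,j$.

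By (c), no $y_{ij}$ has a $1$ after position 16. Since $p_0$ and $p_1$ end in $1$, each of them fits $y_{ij}$ exactly when it fits $y_{ij}$ truncated to at most 16 letters. Every $y_{ij}$ is full or half. By (d), for each $i$, the words $y_{i1},\dots,y_{ik}$ are all full or all half.

If all $k^2$ words are full, every $P_\rho$ matches $Y$. Otherwise some row consists of half words, and these determine $k$ entries of any $\rho$ for which $P_\rho$ matches $Y$. ■

Put $\tau(i,j)=16+(i-1)k+j$. For $\alpha\in\{0,1\}^k$, let
$$Y_\alpha=0(G_1,\dots,G_k),\qquad G_i=0\bigl(F_{\alpha_i}0^{\tau(i,1)},\dots,F_{\alpha_i}0^{\tau(i,k)}\bigr).$$
Every $P_\sigma$ matches every $Y_\alpha$. A *spoiled tree* is obtained from some $Y_\alpha$ by choosing one index $i$ and flipping one critical letter in each of the $k$ chains of $G_i$.

No mask matches a spoiled tree. This is clear for (a)–(c). For (d), Lemma 12 shows that the chains of the chosen $G_i$ have no full prefix and that the other chains have no half prefix. Moreover, a spoiled tree has a chain that is not full, so some $P_\sigma$ fails to match it. By Lemma 13, it is matched by at most a fraction $2^{-k}$ of the patterns $P_\sigma$.

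### 4.2 Reduction to two patterns

We merge the masks by adapting the construction of Miklau and Suciu [10] for containment in a union. For nonempty sequences $U_1,\dots,U_j$ of trees, put
$$comb(U_1;\dots;U_j)=1(U_1,1(U_2,\dots1(U_j,1)\dots)).$$
The $j$ displayed internal nodes form its *spine*.

Let $\bar M_i$ be $M_i$ with all gaps and variables relabeled $0$, and let $U$ be the sequence $\bar M_1,\dots,\bar M_r$. Define
$$g=0(*(comb(M_1;\dots;M_r))),\qquad C[Y]=0(0(comb(U;\dots;U;Y;U;\dots;U))).$$
In $g$, the variables of different masks are renamed apart. In $C[Y]$, there are $r-1$ copies of $U$ on each side of $Y$. The targets and their common part are
$$T_\sigma=\{g,\ C[P_\sigma]\},\qquad I=\bigcap_\sigma L(T_\sigma).$$
Both patterns of $T_\sigma$ are linear, and each gap node has one child. The size of $T_\sigma$ is $O(rk+k^2)=O(k^2)$. Every tree $C[Y_\alpha]$ belongs to $I$.

**Lemma 14** *If $Y$ is spoiled, then $C[Y]\in L(T_\sigma)$ for at most a fraction $2^{-k}$ of the matrices $\sigma$.*

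**Proof:** Suppose that $g$ matches $C[Y]$. Its spine is mapped to a downward path of $r\ge2$ nodes, each labeled $1$ and having at least two children. Outside the spine of $C[Y]$, such a node occurs only in copies of $0(0(1(0,0)))$, where all its neighbors are labeled $0$. So the path lies in the spine of $C[Y]$.

That spine has $2r-1$ nodes, so the path contains its middle node. The middle node has exactly two children, and the first is the root of $Y$. Hence some mask matches $Y$, a contradiction.

Each spine node of $C[Y]$ has exactly one child labeled $1$. A matching from $C[P_\sigma]$ therefore maps spine to spine, node by node, and so matches $P_\sigma$ to $Y$. This is possible for at most a fraction $2^{-k}$ of the matrices. ■

**Lemma 15** *A tree $w\notin I$ with $\lambda$ leaves belongs to $L(T_\sigma)$ for at most a fraction $\lambda2^{-k}$ of the matrices $\sigma$.*

**Proof:** Since $w\notin I$, the pattern $g$ does not match $w$. Call a node $v$ *exposed* if, for some $\sigma$, a matching $\phi$ from $C[P_\sigma]$ to $w$ maps the root of $P_\sigma$ to $v$. The context $C$ has no gaps, so all exposed nodes have the same depth. Hence there are at most $\lambda$ of them. Fix one, together with $\phi$.

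Suppose that a mask $M_i$ matches $w/v$. Let $v_1,\dots,v_{2r-1}$ be the images of the spine nodes, $v_0$ the parent of $v_1$, and $v_{2r}$ the image of the last leaf of the comb. Map the root of $g$ to the root of $w$, the gap above its comb to $v_{r-i}$, its $h$-th spine node to $v_{r-i+h}$, and its last leaf to $v_{2r-i+1}$. Match $M_i$ to $w/v$, which hangs from $v_r$. For $h\ne i$, map $M_h$ as $\phi$ maps the copy of $\bar M_h$ at spine node $r-i+h$. Since $g$ is linear, this is a matching from $g$ to $w$, a contradiction.

So no mask matches $w/v$. If every $P_\rho$ matched $w/v$, we could combine these matchings with $\phi$ on the context and obtain $w\in I$. By Lemma 13, at most a fraction $2^{-k}$ of the patterns $P_\rho$ match $w/v$. Summing over the exposed nodes proves the lemma. ■

### 4.3 Analysis

The next lemma applies to all patterns, including those with repeated variables.

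**Lemma 16** *If a pattern $h$ matches no tree $C[Y]$ with $Y$ spoiled, then it matches at most $|h|$ of the $2^k$ trees $C[Y_\alpha]$.*

**Proof:** Let $\phi$ be a matching from $h$ to $w=C[Y_\alpha]$. The $j$-th chain of $G_i$ ends in the subtree $10^{\tau(i,j)}$. This subtree occurs only once in $w$, because the numbers $\tau(i,j)$ are distinct and exceed 16. Thus a subtree of $w$ that contains a critical node has no disjoint identical copy, and it cannot be the value of a repeated variable. Consequently, $\phi$ remains a matching if we flip any set of critical nodes that are not images of constant nodes.

It follows that each $G_i$ has a chain whose seven critical nodes are all images of constant nodes. Otherwise we could flip one critical letter in every chain of $G_i$, and $h$ would match $C[Y]$ for a spoiled $Y$.

If a node and its parent are both images of constant nodes, their preimages are also child and parent, by condition 2 and injectivity. So, for each $i$, the pattern $h$ contains two downward paths of constant nodes that spell $101$ and $1001$ and are mapped into one chain of $G_i$. By Lemma 1, one path lies above the other, in the same order as in $F_{\alpha_i}$.

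Since $k\ge2$ and $\phi$ preserves lowest common ancestors, the root of $Y_\alpha$ equals $\phi(u)$ for some node $u$ of $h$. Every $G_i$ contains an image. Hence $u$ has exactly $k$ children, and the subtree $h_i$ of its $i$-th child consists of the nodes mapped into $G_i$.

If $\alpha_i=0$, then $h_i$ contains a constant path $101$ above a constant path $1001$ on the same branch. If $\alpha_i=1$, it contains no such pair, since by Lemma 12 no branch of $G_i$ does. Thus $h$ and $u$ determine $\alpha$. There are at most $|h|$ choices of $u$. ■

**Theorem 17** *Let $\Sigma$ be finite with $2\le|\Sigma|\le k$. Consider a deterministic algorithm that learns all the forests $T_\sigma$ with membership, subset and equivalence queries, using arbitrary ordered gapped forests as hypotheses. For some $\sigma$ and some correct answers, the total size of its queries and final hypothesis reaches $2^k$, while every counterexample given before then has size $O(k^4)$.*

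*Hence learning forests of two linear patterns of total size $m$ takes time $2^{\Omega(\sqrt m)}$, even when the counterexamples received have size $O(m^2)$.*

**Proof:** Regard the final hypothesis as a last equivalence query. An adversary keeps a set of candidate matrices, initially all of them. As long as the total size of the queries, including the current one, is below $2^k$, it answers as follows.

*Membership query $w$.* If $w\in I$, answer yes. Otherwise answer no, and discard every $\sigma$ with $w\in L(T_\sigma)$. By Lemma 15, this is at most a fraction $|w|2^{-k}$ of all matrices.

*Subset query $H$.* If $L(H)\subseteq I$, answer yes. Otherwise some $h\in H$ matches a tree $w'\notin I$. Restrict $w'$ to the image of a matching and the ancestors of that image, and call the result $w$. This tree has at most $|h|$ leaves. By Lemmas 1 and 2(1), $h$ matches $w$. By Lemma 2(2), $w\notin I$, since the targets are linear. Answer no, and discard every $\sigma$ with $w\in L(T_\sigma)$. By Lemma 15, this is at most a fraction $|h|2^{-k}$.

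*Equivalence query $H$.* If $L(H)$ contains a tree $C[Y]$ with $Y$ spoiled, return it as a negative counterexample, and discard every $\sigma$ with $C[Y]\in L(T_\sigma)$. By Lemma 14, this is at most a fraction $2^{-k}$. Otherwise, since $H$ has size below $2^k$, Lemma 16 gives a tree $C[Y_\alpha]\notin L(H)$. It belongs to $I$, so return it as a positive counterexample and discard nothing.

In each case, a query of size $q$ discards at most a fraction $q2^{-k}$ of all matrices. So some candidate survives while the total size is below $2^k$, and all answers so far are correct for every surviving candidate. No equivalence query is answered yes. The algorithm therefore cannot finish before the total size reaches $2^k$.

The counterexamples have $O(k^4)$ nodes and the targets have size $\Theta(k^2)$. The time bound follows because the algorithm must write its queries and its output. ■

**Corollary 18** *Let $\Sigma$ be a finite alphabet with at least two letters, and let $d\ge1$. With forests as hypotheses, the forests of at most $d$ ordered gapped tree patterns are polynomial time learnable from equivalence and membership queries if and only if $d=1$. The same holds if subset queries are also allowed.*

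**Proof:** Combine Corollary 11 and Theorem 17. ■

## 5 Conclusion

Two letters suffice to learn every ordered gapped tree pattern from one positive example, with a number of membership queries that is at most quadratic. For forests, no finite alphabet with at least two letters allows efficient learning, even of two patterns. This settles the problem on bounded forests in [5] for all such alphabets.

Three questions remain. First, the patterns $a(x_1,\dots,x_{m-1})$ with arbitrary identifications of variables share a positive example and define $2^{\Omega(m\log m)}$ languages. So $\Omega(m\log m)$ membership queries are necessary, and we do not know whether the factor $m^2$ in Theorem 10 can be lowered. Second, Theorem 17 concerns hypotheses that are forests, and it does not exclude learning with another representation. Third, our methods do not cover the one-letter alphabet.
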